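# Harmless but Unrecognizable: One Step Beyond Safe Taintedness in Datalog+/-

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ontologies in Datalog+/- combine tuple-generating dependencies (TGDs) with equality-generating dependencies (EGDs). Bellomarini and Sallinger call the EGDs *harmless* if, whenever the chase succeeds, its result is a homomorphic image of the chase under the TGDs alone. They give a sufficient syntactic condition, *safe taintedness*, and show that harmlessness is undecidable. Their reduction starts from query answering under arbitrary TGDs. It therefore leaves open whether harmlessness can be recognized in the tractable fragments for which it was designed.

We determine the exact complexity of this problem. For their chase (oblivious, with EGDs applied after every TGD step) and null-free databases, harmlessness is $\Sigma^1_1$-complete, and so lies outside the arithmetical hierarchy. Hardness holds for linear TGDs and one EGD that miss safe taintedness by a single repeated variable, and under which query answering is first-order rewritable. For one harmless set of this kind, no witnessing homomorphism on a one-fact database is hyperarithmetical. The completeness result extends to the semi-oblivious chase and to the Datalog-first restricted chase. For the oblivious chase, even removing recursion does not restore decidability: with non-recursive linear TGDs (constants allowed in heads), one EGD and one repeated variable, harmlessness is $\Pi^0_1$-complete.

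## 1 Introduction

Let $D$ be a database and let $\Sigma=\Sigma_T\cup\Sigma_E$ consist of TGDs $\Sigma_T$ and EGDs $\Sigma_E$. Ontological query answering asks whether a query holds in all models of $D$ and $\Sigma$. The problem is undecidable already for inclusion and functional dependencies [8], so Datalog+/- languages admit EGDs only when their effect on the TGDs is under control.

Bellomarini and Sallinger [3] proposed a liberal condition of this kind, developed further in [2]. The EGDs are *harmless* if, for every $D$ on which the chase succeeds, some homomorphism maps $\mathit{chase}(D,\Sigma_T)$ onto $\mathit{chase}(D,\Sigma)$. To recognize such EGDs, they use *safe taintedness*, which forbids joins and selections on values that an EGD may change. This test rejects some harmless sets. We ask how far it can be improved, at least when the TGDs are very simple.

The following rules about orders show where the difficulty lies.

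**Example 1.1.**

$$
\begin{aligned}
\mathit{order}(x)&\to\exists u,v\ \mathit{buyer}(x,u),\mathit{client}(u),\mathit{client}(v),\mathit{same}(u,v) &&(\sigma_1)\\
\mathit{client}(u)&\to\exists z\ \mathit{verified}(z) &&(\sigma_2)\\
\mathit{same}(u,u)&\to \mathit{verified}(u) &&(\sigma_3)\\
\mathit{same}(u,v)&\to u=v &&(\eta_1)
\end{aligned}
$$

*An order has a buyer and a payer, who are the same client ($\sigma_1,\eta_1$). If there is a client, somebody is verified ($\sigma_2$). Clients who pay for their own orders are verified ($\sigma_3$).* ∎

Take $D=\{\mathit{order}(a)\}$. The TGDs alone create two clients $\nu_1,\nu_2$ and then the facts $\mathit{verified}(\nu_3)$ and $\mathit{verified}(\nu_4)$. With $\eta_1$, the clients are merged at once. Now $\sigma_2$ fires only once, but $\sigma_3$ adds $\mathit{verified}(\nu_1)$. The substitution $\{\nu_2\to\nu_1,\ \nu_4\to\nu_1\}$ maps the first chase onto the second. The same can be done for each order of any database, so $\eta_1$ is harmless.

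No EGD step produces the assignment $\nu_4\to\nu_1$. The EGD has made one fact superfluous and has caused another to appear, and the homomorphism uses the former to account for the latter. Deciding harmlessness thus involves an allocation problem, which we show to be as hard as the form of the definition permits.

**Contribution.** Unless stated otherwise, our results concern the chase used in [3] and null-free databases. The lower bounds hold for *almost safe* sets: linear TGDs and one EGD that miss safe taintedness only because one variable occurs twice in one body.

1. We prove that **harmlessness is $\Sigma^1_1$-complete**, both in general and for almost safe sets. The hard sets have bounded arity, contain no constants, and have first-order rewritable query answering. Hence no arithmetical condition, decidable or not, characterizes harmlessness on them.
2. We show that **the homomorphism cannot in general be constructed**. For some harmless almost safe set and a one-fact database, no witness is computable, or even hyperarithmetical.
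3. We extend $\Sigma^1_1$-completeness to **a single key** as the EGD, and to **the semi-oblivious and the Datalog-first restricted chase**.
4. We prove that **without recursion, harmlessness is $\Pi^0_1$-complete**, already for almost safe sets with constants in rule heads. Here every chase is finite and no rule joins two atoms.

**Overview.** Section 2 fixes the definitions. Section 3 discusses earlier work and gives the upper bounds. Section 4 proves the first three results and Section 5 the fourth. Section 6 concludes.

## 2 Preliminaries

**Relational foundations.** An *instance* is a set of atoms over constants and labelled nulls. A *database* is a finite instance without nulls. A *homomorphism* from $I$ to $J$ is a substitution $h$ that fixes constants and satisfies $h(I)\subseteq J$. It maps $I$ *onto* $J$ if $h(I)=J$, that is, if every atom of $J$ is an image.

**Dependencies.** A TGD has the form $\phi(\mathbf x)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$ and an EGD the form $\phi(\mathbf x)\to x_i=x_j$. The *body* $\phi$ and the *head* $\psi$ are conjunctions of atoms. A TGD is *linear* if its body is one atom. Every set of linear TGDs is warded, so it lies in the fragment studied in [3]. A set is *non-recursive* if the graph leading from the body predicates to the head predicates of its TGDs is acyclic.

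**The chase.** A *trigger* is a TGD together with a homomorphism from its body to the current instance. Applying it adds the head, with fresh nulls for the existential variables. An EGD step equates two distinct terms. It fails if both are constants, and otherwise replaces the younger term by the older, constants being oldest. The replacement also applies to the record of triggers already used.

As in [3, 4], the chase is *oblivious*: each trigger is applied once, and the EGDs are applied to fixpoint initially and after each TGD step. If no step fails, $\mathit{chase}(D,\Sigma)$ is the set of atoms present from some step on. For the upper bounds we fix any computable fair order of steps. The lower bounds hold for every fair order.

**Definition 2.1** ([3, Definition 3.3]). *The EGDs of $\Sigma=\Sigma_T\cup\Sigma_E$ are* harmless *if, for every database $D$ such that $\mathit{chase}(D,\Sigma)$ does not fail, some homomorphism maps $\mathit{chase}(D,\Sigma_T)$ onto $\mathit{chase}(D,\Sigma)$.*

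We then also call $\Sigma$ harmless, and call such a homomorphism a *witness* for $D$. The original definition further requires that $\mathit{chase}(D,\Sigma_T)$ violate $\Sigma_E$ when $\mathit{chase}(D,\Sigma)$ fails. This always holds, since otherwise $D\cup\Sigma$ would have a model. Our results concern this definition, and not the formulation with partial homomorphisms in [3, Definition 3.4].

**Safe taintedness.** Certain positions are declared *tainted* in [3]. Taint starts at the positions whose nulls an EGD equates, and spreads along variables shared by the body and head of a TGD. A set is *safely tainted* if no variable in a tainted position is repeated in a body and no constant occupies a tainted position. This is the sufficient condition of [3, Theorem 4.5].

**Degrees of undecidability.** A set of integers is $\Pi^0_1$ if its complement is recursively enumerable. It is $\Sigma^1_1$ if it has the form $\{n:\exists h\ \varphi(n,h)\}$, where $h$ ranges over functions $\mathbb N\to\mathbb N$ and $\varphi$ is arithmetical. It is $\Pi^1_1$ if its complement is $\Sigma^1_1$. Hardness refers to many-one reductions. A $\Sigma^1_1$-hard set is not $\Pi^1_1$, and in particular is not arithmetical. A function is *hyperarithmetical* if its graph is both $\Sigma^1_1$ and $\Pi^1_1$.

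## 3 Recognizing Harmless EGDs

### 3.1 Prior Work

The predecessor of harmlessness is *separability* [4, 6], which requires that the EGDs change no query answer over a consistent database. It is undecidable in general. It is nevertheless arithmetical, since it quantifies only over finite databases, queries and derivations.

The closest result to ours is [3, Theorem 3.8], which reduces query entailment under arbitrary TGDs to the failure of harmlessness. Such a reduction can give no more than $\Pi^0_1$-hardness, and it gives no undecidability for fragments in which query answering is decidable. We know of no stronger bound.

Jung, Lutz and Marcinkowski [14] show that conservative extension, which can be defined by homomorphisms between two chases over a subschema, is undecidable for linear TGDs. In our problem a homomorphism always exists, and only surjectivity is at stake. Carral, Gerlach, Larroque and Thomazo [7] show that universal termination of the restricted chase is $\Pi^1_1$-complete. Their rules use joins, and all-instance termination is decidable for linear TGDs [9].

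Like [7], we start from a recurrence problem in the style of Harel [11]. Simulating counters by comparisons of cardinalities is familiar from monadic logics with cardinality constraints [15]. Section 5 borrows two further ideas: undecidability through counting inequalities, as in bag containment [12], and the description of finite structures by functional and inclusion dependencies [8].

### 3.2 Beyond Safe Taintedness

We consider sets that depart from safe taintedness as little as possible.

**Definition 3.1.** *A set $\Sigma$ is* almost safe *if:*

- *(i) every body is a single atom without constants, and there is exactly one EGD;*
- *(ii) no body repeats a variable, except that one variable occurs twice in the body of one TGD $\sigma_!$, whose head is a single atom with a predicate that occurs in no body;*
- *(iii) $\Sigma\setminus\{\sigma_!\}$ is safely tainted.*

Example 1.1 is almost safe, with $\sigma_!=\sigma_3$. By (ii), the facts derived by the offending rule never trigger anything.

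### 3.3 Upper Bounds

**Theorem 3.2.** *Harmlessness is in $\Sigma^1_1$. For non-recursive sets it is in $\Pi^0_1$.*

*Proof.* Failure of the chase and membership of an atom in its result are arithmetical, uniformly in $D$ and $\Sigma$. Hence "$h$ is a witness for $D$" is arithmetical in $h$, $D$ and $\Sigma$. The set $\Sigma$ is harmless iff there is a function $H$ such that, for every $D$, either the chase fails or $H(D,\cdot)$ is a witness. This is a $\Sigma^1_1$ statement.

Suppose $\Sigma$ is non-recursive. Each TGD is applied at most once to each tuple of atoms, where atoms are followed through EGD replacements. By induction along the predicate graph, only finitely many atoms are ever created. Both chases therefore terminate, and the existence of a witness for a given $D$ is decidable. Quantifying over $D$ gives a $\Pi^0_1$ statement. ∎

## 4 Harmless vs Harmful EGDs under Linear TGDs

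The TGDs will unfold a finite automaton into the tree of its paths. A witness will have to pick an infinite branch of this tree and match increments with decrements along it. We first isolate the problem on automata.

### 4.1 Balanced Paths

An *automaton* $\mathcal A$ is a finite directed graph with an initial state $q_0$, whose transitions carry letters $+_i$, $-_i$ or $0_i$, for $1\le i\le4$. All paths start at $q_0$. An *$i$-block* of an infinite path is a maximal interval of transitions without the letter $0_i$. The path is *balanced* if, for every $i$, each $i$-block contains equally many letters $+_i$ and $-_i$, counted in $\mathbb N\cup\{\infty\}$.

**Lemma 4.1.** *It is $\Sigma^1_1$-hard to decide whether an automaton has a balanced path.*

*Proof.* A nondeterministic two-counter machine has transitions that increment a counter, decrement a positive counter, or test a counter for zero. It is $\Sigma^1_1$-hard to decide whether such a machine $M$, started with zero counters, has an infinite run visiting its initial state $m_0$ infinitely often [1]. Call such a run *recurring*.

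Build $\mathcal A$ from $M$ as follows, using fresh intermediate states. Add a new initial state with a transition $+_4$ to $m_0$. Label increments of counter $i$ by $+_i$ and its zero tests by $0_i$. Replace each decrement of counter $i$ by a subautomaton for

$$-_i\,(-_i\,+_3)^*\,0_i\,(+_i\,-_3)^*\,0_3 .$$

Finally, prefix the translation of every transition leaving $m_0$ with the word

$$\omega_0 \;=\; -_4\,+_4\,+_1\,-_1\,+_2\,-_2\,+_3\,-_3 .$$

Let the *value* of counter $i$ be the number of letters $+_i$ read so far minus the number of letters $-_i$. All finite $i$-blocks are balanced iff this value is zero at every letter $0_i$.

Take a balanced path. It forms a single 4-block. If it read $\omega_0$ only $n<\infty$ times, this block would have $n+1$ letters $+_4$ and $n$ letters $-_4$. So the path visits $m_0$ infinitely often, and leaves every subautomaton that it enters.

Suppose it enters a decrement with value $v$ in counter $i$ and $0$ in counter 3, and takes the two loops $k$ and $l$ times. The tests force $k=v-1$ and $l=k$. Thus $v\ge1$, and the values on exit are $v-1$ and $0$. Since $\omega_0$ leaves all values unchanged, the path describes a recurring run.

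Conversely, a recurring run yields a path with value zero at every test. An infinite block of this path contains infinitely many copies of $\omega_0$, so it is balanced too. ∎

### 4.2 The Encoding

Given $\mathcal A$, we define a set $\Sigma^{\mathcal A}$. Three of its dependencies are fixed:

$$
\begin{aligned}
\mathit{eq}(x,y)&\to x=y &&(\eta)\\
\mathit{eq}(x,x)&\to p(x) &&(\sigma_!)\\
\mathit{ch}(x)&\to\exists y,\mathbf z,\mathbf e\ \ \mathit{opt}(x,y),\ \bigwedge_{j=1}^3\big(f_j(y,z_j),\mathit{has}(z_j,e_j),p(e_j)\big) &&(\sigma_{\mathrm{tok}})
\end{aligned}
$$

The atoms created by $\sigma_{\mathrm{tok}}$ from $\mathit{ch}(x)$ form the *token* $\mathrm{Tok}(x)$, and the null for $y$ is its *top*.

The remaining rules use two abbreviations:

$$
\begin{aligned}
\mathrm{Dem}(d):=\ &\mathit{eq}(d,\hat d),\ \mathit{has}(d,d),\\
\mathrm{Choice}(s_1,s_2,s_3\mid t_1,t_2,t_3):=\ &\mathit{eq}(x,\hat x),\ p(x),\ \mathit{ch}(x),\ \mathit{ch}(\hat x),\\
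&\mathit{opt}(x,o),\ \mathit{opt}(x,o'),\ \bigwedge_{j=1}^3\big(f_j(o,s_j),f_j(o',t_j)\big).
\end{aligned}
$$

Here $\hat d,x,\hat x,o,o'$ are new variables. We call the null for $d$ a *demand* and the null for $x$ a *chooser*. A chooser has two *options*: the *idle* option $o$, with *slots* $s_1,s_2,s_3$, and the *active* option $o'$, with slots $t_1,t_2,t_3$.

Each state $q$ is a predicate of arity ten, with arguments $a,b,\mathbf u,\mathbf v$, where $\mathbf u=u_1,\dots,u_4$ and $\mathbf v=v_1,\dots,v_4$. In the rules below, all variables that do not occur in the body are existentially quantified. The initial rule is

$$\mathit{start}(s)\to q_0(a,b,\mathbf u,\mathbf v),\ \mathrm{Dem}(b),\ \mathrm{Dem}(c),\ \mathrm{Choice}(c,c,c\mid a,c,c).\qquad(\sigma_0)$$

For each transition $\delta$ from $q$ to $q'$ there is a rule

$$
\begin{aligned}
q(a,b,\mathbf u,\mathbf v)\to\ &q'(a',b',\mathbf u',\mathbf v'),\ \mathrm{Dem}(k),\ \mathrm{Dem}(b'),\ \mathrm{Dem}(c),\\
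&\mathit{has}(a,k),\ \mathit{has}(t,c),\ \mathrm{Choice}(k,b',c\mid a',b,g), &&(\sigma_\delta)
\end{aligned}
$$

where $t,g,\mathbf u',\mathbf v'$ depend on the letter of $\delta$:

| letter | $t$ | $g$ | $\mathbf u',\mathbf v'$ |
|---|---|---|---|
| $+_i$ | $u_i$ | $v_i$ | $\mathbf u,\mathbf v$ |
| $-_i$ | $v_i$ | $u_i$ | $\mathbf u,\mathbf v$ |
| $0_i$ | $c$ | $c$ | $\mathbf u,\mathbf v$ with $u_i,v_i$ replaced by new variables |

We call $\sigma_0$ and the $\sigma_\delta$ the *skeleton rules*. To the head of each skeleton rule $\sigma$ we add one more atom, its *anchor*. The anchor has a predicate $r_\sigma$ used nowhere else and lists all variables of $\sigma$.

The set $\Sigma^{\mathcal A}$ has no constants and has arity at most 23. Only $\sigma_!$ repeats a variable in its body, so the set is almost safe. We write $\Sigma^{\mathcal A}_T$ for its TGDs.

For a database $D$, let $D^*=D\cup\{p(\alpha):\mathit{eq}(\alpha,\alpha)\in D\}$. The *skeleton* $S$ of $D$ is the set of atoms created by skeleton rules in $\mathit{chase}(D,\Sigma^{\mathcal A}_T)$. Let $\pi$ send each hatted null to its unhatted twin and fix all other terms. Let $K$ be the union of the tokens $\mathrm{Tok}(\alpha)$ with $\mathit{ch}(\alpha)\in D$.

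**Lemma 4.2.** *The chase of $D$ under $\Sigma^{\mathcal A}$ fails iff $D$ violates $\eta$. Otherwise, up to renaming of nulls,*

$$
\begin{aligned}
\mathit{chase}(D,\Sigma^{\mathcal A}_T)&=D^*\cup K\cup S\cup\bigcup_{x\text{ chooser}}\big(\mathrm{Tok}(x)\cup\mathrm{Tok}(\hat x)\big),\\
\mathit{chase}(D,\Sigma^{\mathcal A})&=D^*\cup K\cup\pi(S)\cup\bigcup_{x\text{ chooser}}\mathrm{Tok}(x)\ \cup\ \{p(d):d\text{ demand}\}.
\end{aligned}
$$

*Proof.* Every derived $\mathit{eq}$-atom is created with two distinct fresh nulls, which occur in no other $\mathit{eq}$-atom. Without $\eta$, the rule $\sigma_!$ therefore applies only to facts of $D$. This gives the first equation.

With $\eta$, twins are merged immediately after their creation, and nothing else is merged. Failure can thus come only from $D$. State atoms contain no hatted nulls, so the skeleton rules have the same triggers as before. The atoms $\mathit{ch}(x)$ and $\mathit{ch}(\hat x)$ coincide before either is used, and yield one token. Finally, $\sigma_!$ adds $p(d)$ for each demand, while $p(x)$ is already present for each chooser. No body mentions $p$. ∎

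The EGD thus saves one token per chooser and costs one atom per demand. The next definition describes how the saved tokens can be used.

**Definition 4.3.** *The* members *of a term $z$ are the demands $d$ with $\mathit{has}(z,d)\in S$. A* selection *for a chooser consists of one of its options and one member of each of the three slots of that option. A* cover *of $S$ assigns selections to some of the choosers, at most one each, so that every demand is selected at least once.*

Let $D_0=\{\mathit{start}(\alpha_0)\}$.

**Lemma 4.4.** *Let $D$ satisfy $\eta$. If its skeleton has a cover, then $D$ has a witness. For $D=D_0$ the converse also holds.*

*Proof.* Given a cover, let $h$ agree with $\pi$ on $S$, and let it be the identity on $K$ and on each $\mathrm{Tok}(x)$. Suppose $x$ selects an option with slots $s_j$ and members $d_j$. Then map the top of $\mathrm{Tok}(\hat x)$ to that option, and its nulls $z_j,e_j$ to $s_j,d_j$. If $x$ has no selection, map $\mathrm{Tok}(\hat x)$ onto $\mathrm{Tok}(x)$. By Lemma 4.2, $h$ is a homomorphism. Its image contains every $p(d)$, and so is the whole of $\mathit{chase}(D,\Sigma^{\mathcal A})$.

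Conversely, let $h$ be a witness for $D_0$. We first show, by induction on the applications of skeleton rules, that $h$ agrees with $\pi$ on $S$. In an application of $\sigma$, the body variables are bound to $\alpha_0$ or to earlier unhatted nulls, which $h$ fixes by induction. Exactly one $r_\sigma$-atom of $\mathit{chase}(D_0,\Sigma^{\mathcal A})$ has these values for the body variables, namely the $\pi$-image of the anchor of this application. As the anchor lists all variables, $h$ agrees with $\pi$ on the new nulls.

Fix a chooser $x$. In $\mathit{chase}(D_0,\Sigma^{\mathcal A})$, its $\mathit{opt}$-successors are its two options and the top $y$ of $\mathrm{Tok}(x)$. The atom $\mathit{opt}(x,y)$ must have a preimage, which can only lie in $\mathrm{Tok}(x)$ or $\mathrm{Tok}(\hat x)$. A token whose top goes to $y$ is mapped entirely into $\mathrm{Tok}(x)$, because the $f_j$- and $\mathit{has}$-successors below $y$ are unique.

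So at most one of the two tokens has its top mapped to an option. If one does, its nulls $z_j$ go to the slots of that option and its nulls $e_j$ go to members of those slots. This is a selection for $x$.

Every atom $p(d)$, for $d$ a demand, also has a preimage. The preimage is not in $S$, whose $p$-atoms are at choosers and are fixed by $h$. Nor is it in a token that is mapped into a token. Hence $d$ is selected, and the selections form a cover. ∎

### 4.3 High Undecidability Result

**Lemma 4.5.** *The skeleton of $D_0$ has a cover iff $\mathcal A$ has a balanced path.*

*Proof.* The applications of skeleton rules form a tree, whose nodes are the finite paths of $\mathcal A$. The root $\varepsilon$ is the application of $\sigma_0$, and $w\delta$ is the application of $\sigma_\delta$ to the state atom created at $w$.

Write $a_w,b_w,\mathbf u_w,\mathbf v_w$ for the arguments of the state atom created at $w$. The node $w$ creates one chooser, which we identify with $w$. It also creates the demands $b_w$, $c_w$ and, if $w\neq\varepsilon$, $k_w$. Inspection of the rules shows that these can be selected in exactly the following ways.

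- (a) $b_w$ can be selected by the idle option of $w$, if $w\ne\varepsilon$, or through the second slot of the active option of a child of $w$.
- (b) $k_{w\delta}$ can be selected by the idle option of $w\delta$, or through the first slot of the active option of $w$.
- (c) If $w$ ends in $+_i$, then $c_w$ can be selected by the idle option of $w$, or through the third slot of the active option of a node $w'$ that ends in $-_i$ and has $u_{w',i}=u_{w,i}$. The same holds with the signs exchanged and $v$ in place of $u$.
- (d) If $w=\varepsilon$ or $w$ ends in some $0_i$, then $c_w$ can be selected by either option of $w$.

Consider two nodes on one branch, each ending in $+_i$ or $-_i$. They have the same $u_i$ iff their last transitions lie in the same $i$-block, and likewise for $v_i$.

($\Rightarrow$) Given a cover, let $X$ consist of the root and the nodes that select their active option. By (a), every node of $X$ has a child in $X$. By (b), if $w\delta\in X$, then $w$ is active and uses its first slot for $k_{w\delta}$. Thus $w\in X$, and no other child of $w$ lies in $X$. Hence $X$ is a single infinite branch.

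Fix an $i$-block of this branch. By (c), for each of its nodes $w$ ending in $+_i$, the demand $c_w$ is selected by an active node ending in $-_i$. That node lies in $X$, and therefore in the same block. A slot selects only one demand, so we obtain an injection from the letters $+_i$ of the block to its letters $-_i$. Symmetrically, there is an injection in the other direction. The path is balanced.

($\Leftarrow$) Let $w_0=\varepsilon,w_1,\dots$ be the prefixes of a balanced path. In each $i$-block, pair the letters $+_i$ bijectively with the letters $-_i$. Every node off the path is idle and selects its own three demands. The root is active and selects $k_{w_1},c_\varepsilon,c_\varepsilon$.

For $n\ge1$, the node $w_n$ is active and selects $k_{w_{n+1}}$, $b_{w_{n-1}}$ and $c_{w'}$. Here $w'$ is the partner of $w_n$, or $w_n$ itself if it ends in some $0_i$. Every demand is selected. ∎

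**Theorem 4.6.** *Harmlessness is $\Sigma^1_1$-complete. It is $\Sigma^1_1$-hard already for constant-free almost safe sets of arity at most 23 under which conjunctive query answering is first-order rewritable.*

*Proof.* Membership is Theorem 3.2. By Lemma 4.1, it suffices to show that $\Sigma^{\mathcal A}$ is harmless iff $\mathcal A$ has a balanced path. If $\Sigma^{\mathcal A}$ is harmless, then $D_0$ has a witness, and Lemmas 4.4 and 4.5 give the path.

Suppose there is a balanced path, and let $D$ be any database satisfying $\eta$. Each $\mathit{start}$-fact generates its own copy of the skeleton of $D_0$, which we cover by Lemma 4.5. Every other application of a skeleton rule is an application of some $\sigma_\delta$ that descends from a state fact of $D$. Its chooser can be idle and select the three demands created with it. This covers the whole skeleton, so $D$ has a witness by Lemma 4.4.

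For rewritability, obtain $\Sigma'$ from $\Sigma^{\mathcal A}_T$ by replacing each hatted variable by its twin. If $D$ satisfies $\eta$, then $\mathit{chase}(D,\Sigma')$ is the second instance in Lemma 4.2. Hence a Boolean conjunctive query $Q$ follows from $D\cup\Sigma^{\mathcal A}$ iff $D$ violates $\eta$ or $Q$ follows from $D\cup\Sigma'$. The first condition is first-order. So is the second, because conjunctive queries are first-order rewritable under linear TGDs [5]. ∎

Every arithmetical, or even $\Pi^1_1$, criterion therefore misclassifies some almost safe set. The quantification over databases is not the cause, since the question is equally hard for $D_0$ alone.

The query answering method of [3, Section 5] proceeds by finding a witness. The next result shows that knowing a set to be harmless does not make this possible.

**Corollary 4.7.** *There is a harmless almost safe set for which no witness for $D_0$ is hyperarithmetical.*

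*Proof.* By Kleene's restricted quantification theorem [16, 4D.3], if $\varphi(n,h)$ is $\Pi^1_1$, then so is "some hyperarithmetical $h$ satisfies $\varphi(n,h)$". Being a witness for $D_0$ under $\Sigma^{\mathcal A}$ is arithmetical in $h$ and $\mathcal A$. If every harmless $\Sigma^{\mathcal A}$ had a hyperarithmetical witness for $D_0$, the automata with a balanced path would form a $\Pi^1_1$ set. This contradicts Lemma 4.1. ∎

### 4.4 Keys and Other Variants of the Chase

One might attribute Theorem 4.6 to the shape of $\eta$, or to redundant atoms in the oblivious chase. Neither is needed.

The *semi-oblivious* chase identifies triggers of a TGD that agree on the variables shared by body and head. The *Datalog-first restricted* chase applies a trigger only if its head has no match extending it, and gives priority to TGDs without existential variables. In both variants, EGDs are applied as before.

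**Theorem 4.8.** *Harmlessness is $\Sigma^1_1$-complete in each of the following settings:*

- *(i) the oblivious chase, with linear TGDs and one key as the only EGD;*
- *(ii) the semi-oblivious chase, with almost safe sets;*
- *(iii) the Datalog-first restricted chase, with almost safe sets.*

*Proof.* The $\Sigma^1_1$ bound of Theorem 3.2 holds with the same proof. We show hardness.

(i) Replace $\eta$ by the key $\mathit{id}(z,x),\mathit{id}(z,y)\to x=y$. Next to every head atom $\mathit{eq}(x,\hat x)$, for demands and choosers alike, add $\mathit{id}(z,x),\mathit{id}(z,\hat x)$. Here $z$ is a new existential variable each time, and is listed in the anchor. The key merges exactly the twins, immediately after their creation. The proofs above apply with the key in place of $\eta$.

(ii) In every TGD of $\Sigma^{\mathcal A}$, all body variables occur in the head. The two chases therefore coincide.

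(iii) Delete $\mathit{ch}(\hat x)$ from $\mathrm{Choice}$. Let $D$ satisfy $\eta$, and let $I$ and $J$ be the results of the restricted chase without and with $\eta$. Both chases first derive $D^*$, and derive no ground atom afterwards. We compare the remaining triggers.

*Skeleton triggers.* A trigger containing a null is always applied, as no other step can create an anchor that matches it. A ground trigger is skipped only if its anchor is matched in $D$, and then the entire match is ground. So it is skipped iff its head is matched in $D^*$. Hence $I$ contains a skeleton $S$, and $J$ contains the corresponding $\pi(S)$ together with all atoms $p(d)$ for demands $d$.

*Tokens at choosers.* The first slot of every option is a null whose $\mathit{has}$-successors are all demands. No demand satisfies $p$ in $I$, so no option matches the head of $\sigma_{\mathrm{tok}}$, and $I$ has one token per chooser. With $\eta$, the rule $\sigma_!$ is applied first, after which the idle option matches. So $J$ has no token at any chooser.

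*Tokens at constants.* Suppose the trigger on $\mathit{ch}(\alpha)\in D$ is skipped in the construction of $I$. In its match, $y$ is a constant because $\mathrm{Tok}(\alpha)$ is absent. Each $z_j$ is then a constant, because derived $f_j$-atoms start at nulls. Each $e_j$ is a constant or a demand, and $p(e_j)$ rules out a demand. The match thus lies in $D^*$, and the trigger is skipped for $J$ too. Every token of $J$ therefore also occurs in $I$.

Given a cover, map $S$ by $\pi$, keep the tokens common to $I$ and $J$, and map the token of each chooser with a selection to that selection. Map each remaining token to any match in the model $J$. This is a witness.

Conversely, a witness for $D_0$ agrees with $\pi$ on $S$ by the anchor argument. The single token of each chooser then defines a selection, and surjectivity makes these a cover. So Lemma 4.4 holds. The proofs of Lemma 4.5 and of the equivalence in Theorem 4.6 now apply, with the skipped triggers ignored. ∎

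In case (iii), for $D=D_0$, the identity is the only endomorphism of $I$ and of $J$. The anchors fix all skeleton nulls, and each token of $I$ is the only match at its chooser. The existence of a witness is thus $\Sigma^1_1$-hard even between chase results that are cores.

## 5 Harmless EGDs without Recursion

Without recursion, each database can be checked in finite time. We now show that, for the oblivious chase, the problem over all databases stays undecidable. The reduction has two steps. We express tilings by an inequality between sizes of projections, and then express that inequality by harmlessness.

### 5.1 Counting Projections

A *tiling system* consists of a finite set $T$ and relations $H,V\subseteq T\times T$. It *tiles a torus* if, for some $n\ge1$, there is a map $\tau:\mathbb Z_n^2\to T$ with $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$. The systems that tile no torus form a $\Pi^0_1$-complete set [10, 13].

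For each $t\in T$, take a predicate $\mathit{cell}_t$ of arity four. Its arguments stand for a cell and its right, upper and diagonal neighbours. For a list $P$ of columns, let $t[P]$ be the projection of $\mathit{cell}_t$ on $P$. A *view* is a finite union of such projections, all of the same width.

The *left views* are

$$N=\bigcup_t t[\,],\qquad C=\bigcup_t t[1],\qquad H_t=\bigcup_{(t,t')\in H}t'[1,3],\qquad V_t=\bigcup_{(t,t')\in V}t'[1,2].$$

The *right views* are $t[1,2,3,4]$, $H_t\cup t[2,4]$ and $V_t\cup t[3,4]$. Each indexed view is listed once for every $t\in T$. Let $L(D)$ and $R(D)$ be the sums of the sizes of the left and of the right views on $D$.

**Lemma 5.1.** *Some database $D$ has $L(D)>R(D)$ iff the system tiles a torus.*

*Proof.* The difference $R(D)-L(D)$ equals

$$\Big(\sum_t|t[1,2,3,4]|-|C|\Big)+\sum_t\big|t[2,4]\setminus H_t\big|+\sum_t\big|t[3,4]\setminus V_t\big|-|N|.$$

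The first three terms are non-negative integers. The number $|N|$ is 1 if $D$ has a cell fact and 0 otherwise. So $L(D)>R(D)$ iff $C\ne\emptyset$ and the first three terms vanish. The database describing a tiled torus has these properties.

Conversely, suppose $D$ has them. By the first term, each $x\in C$ is the first argument of exactly one cell fact, say $\mathit{cell}_{\theta(x)}(x,r(x),u(x),d(x))$. By the second term,

$$r(x)\in C,\qquad(\theta(x),\theta(r(x)))\in H,\qquad u(r(x))=d(x).$$

By the third term,

$$u(x)\in C,\qquad(\theta(x),\theta(u(x)))\in V,\qquad r(u(x))=d(x).$$

Thus $r$ and $u$ are commuting maps on the finite non-empty set $C$. Choose $n\ge1$ such that $r^n$ and $u^n$ are idempotent, and put $x_0=r^nu^n(x)$ for some $x\in C$. Both $r^n$ and $u^n$ fix $x_0$. Hence $\tau(i,j)=\theta(r^iu^j(x_0))$ is well defined on $\mathbb Z_n^2$, and it is a tiling. ∎

### 5.2 Undecidability Result

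**Theorem 5.2.** *For the oblivious chase, harmlessness of non-recursive sets is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard already for non-recursive almost safe sets of arity at most five, with constants in rule heads.*

*Proof.* Membership is Theorem 3.2. For hardness, take a tiling system and number its left views by constants $1,2,\dots$. For each projection $t[P]$ in left view number $i$, take the TGD

$$\mathit{cell}_t(\mathbf x)\to\exists u,v\ \mathit{eq}(i,\mathbf x_P^{\circ},u,v),$$

where $\mathbf x_P^\circ$ is the subtuple $\mathbf x_P$, padded to length two with the constant $0$.

For each right view, take a new predicate $W$, a rule $\mathit{cell}_t(\mathbf x)\to W(\mathbf x_P)$ for each of its projections $t[P]$, and the rule

$$W(\mathbf y)\to\exists u,v\ \mathit{eq}(0,0,0,u,v),\ p(0,0,0),\ \mathit{ch}(u),\ \mathit{ch}(v).$$

Finally, add

$$
\begin{aligned}
\mathit{ch}(u)&\to\exists z_1,z_2,z_3\ p(z_1,z_2,z_3) &&(\sigma_{\mathrm{tok}})\\
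\mathit{eq}(y_1,y_2,y_3,u,u)&\to p(y_1,y_2,y_3) &&(\sigma_!)\\
\mathit{eq}(y_1,y_2,y_3,u,v)&\to u=v &&(\eta)
\end{aligned}
$$

The resulting set $\Sigma$ is non-recursive. Taint starts at the last two positions of $\mathit{eq}$ and reaches no position that holds a constant, so $\Sigma$ is almost safe.

As in Lemma 4.2, the chase fails only if $D$ violates $\eta$. Otherwise $\eta$ merges each fresh pair $u,v$ at once and does nothing else. Fix a database $D$ satisfying $\eta$, and let $\pi$ be this merging. Write $I=\mathit{chase}(D,\Sigma_T)$ and $J=\mathit{chase}(D,\Sigma)$.

The atoms over the predicates $W$ are ground and are the same in $I$ and $J$. Let $s$ be their number, so that $s\ge R(D)$. Let $m$ be the number of $\mathit{ch}$-facts in $D$. Call an atom *loose* if it is created by $\sigma_{\mathrm{tok}}$. A loose atom has three distinct nulls that occur nowhere else, and all other $p$-atoms are ground. There are $2s+m$ loose atoms in $I$ and $s+m$ in $J$.

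The remaining atoms of $J$ are the $\pi$-images of the remaining atoms of $I$, together with some number $\ell$ of *new* ground $p$-atoms. The new atoms are those of the form $p(i,\mathbf a^\circ)$ that are absent from $I$, where $\mathbf a$ is a tuple of left view $i$. Thus $\ell\le L(D)$.

We claim that $D$ has a witness iff $\ell\le s$. A witness fixes the ground $p$-atoms of $I$. The $s+m$ loose atoms and the $\ell$ new atoms of $J$ must therefore be images of the $2s+m$ loose atoms of $I$, which gives $\ell\le s$. Conversely, if $\ell\le s$, extend $\pi$ by any surjection from the loose atoms of $I$ onto the loose and new atoms of $J$. This is a witness.

If the system tiles no torus, Lemma 5.1 gives $\ell\le L(D)\le R(D)\le s$ for every $D$ satisfying $\eta$. So $\Sigma$ is harmless.

If it tiles a torus, there is a database $D$ with $L(D)>R(D)$ that contains only cell facts. For this database $\ell=L(D)$ and $s=R(D)$, so there is no witness. ∎

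## 6 Conclusion

Safe taintedness cannot be refined into an effective characterization of harmlessness, even on sets that miss it by one variable. On those sets the problem is already as hard as for arbitrary dependencies. With the chase of [3], it is $\Sigma^1_1$-complete in general and $\Pi^0_1$-complete without recursion.

Both reductions exploit the freedom to choose a homomorphism unrelated to the EGD steps. That freedom also affects query answering. In Example 1.1 the query $\exists u\ \mathit{buyer}(a,u),\mathit{verified}(u)$ is entailed, but it is false if one chases with the TGDs first and with the EGD afterwards. The evaluation method of [3, Theorem 5.1] thus needs a stronger hypothesis than harmlessness. Requiring the witness to be the substitution computed by the EGDs would exclude this example and would make the condition arithmetical.

We leave open the complexity for non-recursive linear TGDs under the restricted chase, where a database can satisfy in advance the rules that create spare atoms. We also leave open the least arity at which Theorem 4.6 holds.

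## References

[1] R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.

[2] L. Bellomarini, D. Benedetto, M. Brandetti, and E. Sallinger. Exploiting the power of equality-generating dependencies in ontological reasoning. *PVLDB* 15(13):3976–3988, 2022.

[3] L. Bellomarini and E. Sallinger. Harmless but useful: Beyond separable equality constraints in Datalog+/-. arXiv:2105.11147, 2021.

[4] A. Calì, M. Console, and R. Frosini. Deep separability of ontological constraints. arXiv:1312.5914, 2013.

[5] A. Calì, G. Gottlob, and T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *J. Web Sem.* 14:57–83, 2012.

[6] A. Calì, G. Gottlob, G. Orsi, and A. Pieris. On the interaction of existential rules and equality constraints in ontology querying. In *Correct Reasoning*, LNCS 7265, 117–133, 2012.

[7] D. Carral, L. Gerlach, L. Larroque, and M. Thomazo. Restricted chase termination: You want more than fairness. *Proc. ACM Manag. Data* 3(2), Article 109, 2025.

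[8] A. K. Chandra and M. Y. Vardi. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Comput.* 14(3):671–677, 1985.

[9] L. Gerlach, L. Larroque, J. Marcinkowski, and P. Ostropolski-Nalewaja. About the multi-head linear restricted chase termination. arXiv:2509.19400, 2025.

[10] Yu. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.

[11] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. ACM* 33(1), 1986.

[12] Y. E. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: Beyond relations as sets. *ACM Trans. Database Syst.* 20(3), 1995.

[13] E. Jeandel. The periodic domino problem revisited. *Theor. Comput. Sci.* 411, 2010.

[14] J. C. Jung, C. Lutz, and J. Marcinkowski. Conservative extensions for existential rules. In *KR*, 2022.

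[15] F. Klaedtke and H. Rueß. Monadic second-order logics with cardinalities. In *ICALP*, 2003.

[16] Y. N. Moschovakis. *Descriptive Set Theory*, 2nd edition. American Mathematical Society, 2009.
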